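# A SHORT PROOF OF THE GLOBAL AND SUPERLINEAR CONVERGENCE OF SCALED VARIABLE METRIC METHODS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A short proof is given of Ritter's convergence theorem for variable metric methods with a relaxed quasi-Newton equation. As in the original theorem, the objective function is uniformly convex with bounded continuous Hessian, the line search is exact, and the updates preserve positive definiteness. Global linear convergence is obtained from one of Ritter's six inequalities on the parameters. If the Hessian is Lipschitz continuous, two others imply global and superlinear convergence.

AMS Subject Classification: 90C53, 90C30.

Key Words: Variable metric method, relaxed quasi-Newton equation, Broyden class, superlinear convergence.

## SIGNIFICANCE AND EXPLANATION

Scaled variable metric methods use function values as well as gradients to estimate the curvature of the function being minimized. For smooth uniformly convex functions, exact line searches and suitably restricted parameters, they are known to converge rapidly from any starting point. The original proof is long. Here the result is derived from two elementary inequalities.

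## 1. Introduction

Ritter [7] studied a class of variable metric methods in which the quasi-Newton equation is relaxed so that the quadratic model fits the previous function value better. The relaxation is governed by a weight $t\in[0,1]$, and $t=1$ gives Broyden's class [1]. For uniformly convex functions and exact line searches, he proved global convergence and, when the Hessian is Lipschitz continuous, superlinear convergence [7, Theorems 1 and 2]. Both results require conditions on $t$. His proof follows the traces of the updated matrices and of their inverses, and then establishes the boundedness of certain modified matrices and the asymptotic behavior of the step sizes.

In this paper both theorems are proved without these steps. We associate with each update the Broyden-Fletcher-Goldfarb-Shanno (BFGS) matrix formed from the same data. The traces of these matrices satisfy the BFGS recursion up to a remainder, which is controlled directly by Ritter's conditions. Their determinants satisfy a recursion with no remainder. Apart from the remainder, the free parameter of the update enters both recursions through a single positive number $\xi$, and the inequality $\ln\xi\le\xi-1$ eliminates it. Three of the six inequalities imposed in [7] are never needed. No result of [7] is used. Its supplementary Theorem 3, on the restricted class of updates, is not treated here.

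For $t=1$ the convergence result goes back to Powell [5] and Dixon [3]. Dixon's reduction of the whole class to one method rests on the unrelaxed equation and is not available for $t<1$. Trace and determinant estimates for the BFGS method are due to Powell [6]. The function $\operatorname{tr}-\ln\det$ and its one-step estimate are due to Byrd and Nocedal [2]. The closest modern argument is that of Jin, Jiang and Mokhtari [4], who treat $t=1$ by applying this function with two weight matrices and estimating function values; see also Rodomanov [8]. We follow that plan. The idea of compensating for the free parameter by a rank one term along the new gradient is Ritter's. What is added here is its combination with the exact determinant recursion (Lemma 3), which makes any estimate of the inverse matrices unnecessary.

## 2. Basic properties of scaled variable metric methods

Let $F$ be a real function on $E^n$ with Hessian $G(x)$, and write $g_j=\nabla F(x_j)$. Transposition is indicated by a prime, and $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. For symmetric matrices, $A\le B$ means that $B-A$ is positive semidefinite. The following hypothesis is in force throughout.

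**Assumption 1**

$F$ is of class $C^2$, and $\mu I\le G(x)\le\eta I$ for all $x$, with constants $0<\mu<\eta$.

Let $z$ be the unique minimizer of $F$ and put $f_j=F(x_j)-F(z)$. Expansion about $z$ gives

$$\mu\|x-z\|^2\le 2\big(F(x)-F(z)\big)\le\eta\|x-z\|^2,\qquad \|\nabla F(x)\|\le\eta\|x-z\|. \tag{2.1}$$

We first examine a single step. Suppose that $g_j\neq0$ and that $H_j=B_j^{-1}$ is symmetric and positive definite. Let $s_j=H_jg_j$, let $x_{j+1}=x_j-\sigma_js_j$ minimize $F(x_j-\sigma s_j)$ over $\sigma\ge0$, and set

$$p_j=\frac{s_j}{\|s_j\|},\qquad h_j=\|\sigma_js_j\|>0,\qquad d_j=\frac{g_j-g_{j+1}}{h_j}.$$

Then $g_{j+1}'p_j=0$. For $0\le t\le1$ the relaxed quasi-Newton equation is $H_{j+1}\tilde d_j=p_j$, where

$$\tilde d_j=d_j+\delta_jp_j,\qquad \delta_j=\frac{2(t-1)\nu_j}{2t+(1-t)h_j^2}, \tag{2.2}$$

$$\nu_j=F(x_{j+1})-F(x_j)+\tfrac12(g_j+g_{j+1})'(x_j-x_{j+1}).$$

With parameters $\beta_1,\beta_2$ and the abbreviations

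$$a_j=\tilde d_j'p_j,\qquad b_j=\tilde d_j'H_j\tilde d_j,\qquad m_j=p_j'B_jp_j=\frac{g_j'p_j}{\|s_j\|},\qquad D_j=\beta_1a_j+\beta_2b_j,$$

the update formula [7, (2.31)] reads

$$H_{j+1}=H_j+\frac{\beta_1(a_j+b_j)+\beta_2b_j}{D_ja_j}\,p_jp_j'-\beta_1\frac{p_j\tilde d_j'H_j+H_j\tilde d_jp_j'}{D_j}-\beta_2\frac{H_j\tilde d_j\tilde d_j'H_j}{D_j}. \tag{2.3}$$

Lemma 1 will show that $a_j>0$. As in [7, (2.41) and (3.7)], define

$$\gamma_j=\frac{\beta_1a_j+\beta_2a_j^2/m_j}{D_j},\qquad y_j=h_j\delta_j\Big(p_j-\frac{\tilde d_j}{a_j}\Big),$$

and put $r_j=g_{j+1}-y_j$. We call the parameters *admissible* if $D_j\ne0$ and $\gamma_j>0$.

Our estimates involve a fixed symmetric matrix $A\ge\mu I$. It will be $\mu I$ in Section 3 and $G(z)$ in Section 4. The level set $\Omega_j=\{x\mid F(x)\le F(x_j)\}$ is compact and convex and contains $x_j$, $x_{j+1}$ and $z$. Set

$$\varepsilon_j=\frac1\mu\max_{x\in\Omega_j}\|G(x)-A\|,\qquad c_j=\frac{(g_j'p_j)^2}{(g_j'A^{-1}g_j)(p_j'Ap_j)}.$$

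Since $g_j'p_j>0$, the Cauchy-Schwarz inequality gives $0<c_j\le1$.

**Lemma 1**

i) $a_j\ge\mu$ and $\|\tilde d_j-Ap_j\|^2\le2\mu^2\varepsilon_j^2$.

ii) $f_{j+1}\le\Big(1-\dfrac{c_j}{(1+\varepsilon_j)^2}\Big)f_j$.

*Proof:*

We omit the index $j$ where no confusion can arise.

i) Since $g_{j+1}'p=0$, we have $\nu=f_{j+1}-f_j+\frac12h^2d'p$. Hence (2.2) gives

$$a=(1-\omega)\,d'p+\omega\,\frac{2(f_j-f_{j+1})}{h^2},\qquad \omega=\frac{(1-t)h^2}{2t+(1-t)h^2}\in[0,1].$$

By the mean value theorem and by Taylor's theorem at $x_{j+1}$, both $d'p$ and $2(f_j-f_{j+1})/h^2$ are values of $p'G(x)p$ on the segment from $x_j$ to $x_{j+1}$. By continuity, so is $a$. Thus $a\ge\mu$, and the component of $\tilde d-Ap$ along $p$ has length at most $\mu\varepsilon$. Its component orthogonal to $p$ is the same as that of

$$d-Ap=\int_0^1\big(G(x_j-\tau hp)-A\big)p\,d\tau,$$

and so also has length at most $\mu\varepsilon$.

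ii) Let $\kappa=1+\varepsilon$. On $\Omega_j$ we have $G(x)\le A+\mu\varepsilon I\le\kappa A$ and $A\le G(x)+\mu\varepsilon I\le\kappa G(x)$. With $e=x_j-z$, Taylor's theorem at $x_j$ yields

$$f_j\le g'e-\frac{e'Ae}{2\kappa}\le\frac\kappa2\,g'A^{-1}g .$$

The function $\varphi(\tau)=F(x_j-\tau p)$ satisfies $\dot\varphi(0)=-g'p$ and $\dot\varphi(h)=0$. On $[0,h]$ it satisfies $\dot\varphi\le0$ and $\ddot\varphi\le\kappa p'Ap$. Therefore

$$f_j-f_{j+1}=-\int_0^h\dot\varphi\,d\tau\ \ge\ -\int_0^h\frac{\dot\varphi\,\ddot\varphi}{\kappa p'Ap}\,d\tau=\frac{(g'p)^2}{2\kappa p'Ap}=\frac{c}{2\kappa}\,g'A^{-1}g\ \ge\ \frac{c}{\kappa^2}f_j .\qquad\square$$

Next we compare $B_{j+1}=H_{j+1}^{-1}$ with the BFGS matrix

$$\bar B_{j+1}=B_j-\frac{g_jg_j'}{g_j'H_jg_j}+\frac{\tilde d_j\tilde d_j'}{a_j}. \tag{2.4}$$

The following identities are classical in substance. We verify them in the present notation.

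**Lemma 2**

For admissible parameters, $\bar B_{j+1}$ and $H_{j+1}$ are symmetric and positive definite, and

i) $\det\bar B_{j+1}=\dfrac{a_j}{m_j}\det B_j$,

ii) $B_{j+1}=\bar B_{j+1}+(1-\gamma_j)\dfrac{r_jr_j'}{r_j'H_{j+1}r_j}$ and $\det B_{j+1}=\dfrac{\det\bar B_{j+1}}{\gamma_j}$.

If $r_j=0$, then $\gamma_j=1$. In that case, here and below, expressions with the factor $1-\gamma_j$ are read as zero.

*Proof:*

We omit the index $j$ and write $\bar B$ for $\bar B_{j+1}$. The matrix $V=I-\tilde dp'/a$ satisfies $V\tilde d=0$, $V'p=0$, and $Vx=x$ whenever $p'x=0$. In particular,

$$\bar H=V'HV+pp'/a$$

is positive definite.

i) Since $g=\|s\|Bp$, we have $\bar B=B-Bpp'B/m+\tilde d\tilde d'/a$. Hence $\bar Bp=\tilde d$ and $\bar BV'H=I-Bpp'/m$. It follows that $\bar B\bar H=V+\tilde dp'/a=I$, so $\bar B$ is positive definite.

Moreover, $\bar BH=I+UW'$ with the $n\times2$ matrices $U=(Bp,\ \tilde d)$ and $W=(-p/m,\ H\tilde d/a)$. Thus

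$$\det(\bar BH)=\det(I+W'U)=\det\begin{pmatrix}0&-a/m\\ 1&1+b/a\end{pmatrix}=\frac am .$$

ii) Put $v=V'H\tilde d=H\tilde d-(b/a)p$. Comparing the coefficients of $pp'$, $p\tilde d'H+H\tilde dp'$ and $H\tilde d\tilde d'H$ shows that (2.3) is the same as

$$H_{j+1}=\bar H-\frac{\beta_2}{D}\,vv'.$$

Applying $V$ to $g=g_{j+1}+h\tilde d-h\delta p$ gives $Vg=r$. Hence $r=\|s\|w$, where $w=VBp=Bp-(m/a)\tilde d$. From $p'w=0$ and $v'\tilde d=0$ we get

$$\bar Hw=V'Hw=-\frac ma\,v,\qquad v'w=v'Bp=a-\frac{bm}{a}.$$

Consequently

$$H_{j+1}w=\Big(1+\frac{\beta_2}{D}\Big(\frac{a^2}{m}-b\Big)\Big)\bar Hw=\gamma\bar Hw .$$

If $r=0$, then $v=0$ and $a^2=bm$, so $H_{j+1}=\bar H$ and $\gamma=1$.

Otherwise $H_{j+1}-\bar H$ is a multiple of $\bar Hrr'\bar H$, and $H_{j+1}r=\gamma\bar Hr$. With $u=\bar H^{1/2}r/\|\bar H^{1/2}r\|$ this means

$$H_{j+1}=\bar H^{1/2}\big(I+(\gamma-1)uu'\big)\bar H^{1/2}.$$

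The middle factor has eigenvalues $\gamma,1,\dots,1$ and inverse $I+(\gamma^{-1}-1)uu'$. Thus $H_{j+1}$ is positive definite, $\det B_{j+1}=\gamma^{-1}\det\bar B$, and $B_{j+1}=\bar B+(\gamma^{-1}-1)rr'/(r'\bar Hr)$. Finally, $r'H_{j+1}r=\gamma\,r'\bar Hr$. $\square$

## 3. Convergence

The algorithm of [7] starts from any $x_0\ne z$ and any symmetric positive definite $H_0$, and repeats the following cycle.

**Algorithm**

*Step 1:* (Direction) Put $s_j=H_jg_j$.

*Step 2:* (Line search) Let $x_{j+1}$ minimize $F$ on the ray $\{x_j-\sigma s_j\mid\sigma\ge0\}$. Stop if $g_{j+1}=0$.

*Step 3:* (Update) Choose $t\in[0,1]$ and admissible $\beta_1,\beta_2$, and form $H_{j+1}$ from (2.2) and (2.3).

**Remark**

The parameters may change from cycle to cycle, and $\gamma_j$ may be any positive number. In [7] they are required to give $\gamma_j>0$ and $a_j>0$. By Lemma 1 the second requirement is automatic. By Lemma 2 every $H_j$ is positive definite. The algorithm can stop only at $z$, so in the proofs we assume that it does not stop.

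Define

$$R_j=(1-\gamma_j)\left(\frac{r_jr_j'}{r_j'H_{j+1}r_j}-\frac{g_{j+1}g_{j+1}'}{g_{j+1}'H_{j+1}g_{j+1}}\right)$$

and, for $j\ge1$,

$$\psi_j=\operatorname{tr}(A^{-1}\bar B_j)-\ln\det(A^{-1}\bar B_j).$$

The number $\psi_j$ is positive, being the sum of $\lambda-\ln\lambda$ over the positive eigenvalues $\lambda$ of $A^{-1}\bar B_j$. The next lemma is the central step.

**Lemma 3**

For every $k\ge1$,

$$\sum_{j=1}^k\ln\frac1{c_j}\ \le\ \psi_1+\sum_{j=1}^k\Big(2\varepsilon_j^2+\operatorname{tr}(A^{-1}R_{j-1})\Big). \tag{3.1}$$

*Proof:*

Let $j\ge1$. Use part ii) of Lemma 2, with index $j-1$, to eliminate the term $B_j$ in (2.4) and the factor $\det B_j$ in part i). This gives

$$\bar B_{j+1}=\bar B_j-\gamma_{j-1}\frac{g_jg_j'}{g_j'H_jg_j}+\frac{\tilde d_j\tilde d_j'}{a_j}+R_{j-1},\qquad \det\bar B_{j+1}=\frac{a_j}{\gamma_{j-1}m_j}\det\bar B_j .$$

Put

$$\xi=\gamma_{j-1}\frac{g_j'A^{-1}g_j}{g_j'H_jg_j}>0 .$$

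Since $g_j'H_jg_j=(g_j'p_j)^2/m_j$, we have $\gamma_{j-1}m_j=\xi\,c_j\,p_j'Ap_j$. Therefore

$$\psi_{j+1}-\psi_j=\ln c_j+(\ln\xi-\xi)+\frac{\tilde d_j'A^{-1}\tilde d_j}{a_j}+\ln\frac{p_j'Ap_j}{a_j}+\operatorname{tr}(A^{-1}R_{j-1}).$$

Apply $\ln x\le x-1$ to $\xi$ and to $p_j'Ap_j/a_j$. The three middle terms then add up to at most

$$\frac{\tilde d_j'A^{-1}\tilde d_j+p_j'Ap_j}{a_j}-2=\frac{(\tilde d_j-Ap_j)'A^{-1}(\tilde d_j-Ap_j)}{a_j}\le2\varepsilon_j^2,$$

where the last step uses $A\ge\mu I$ and part i) of Lemma 1. Summing over $j$ and using $\psi_{k+1}>0$ proves (3.1). $\square$

Global convergence requires only an upper bound for $\operatorname{tr}R_j$.

**Condition 1**

There is a constant $\mu_1>0$ such that, in every cycle,

$$(1-\gamma_j)\left(\frac{\|r_j\|^2}{r_j'H_{j+1}r_j}-\frac{\|g_{j+1}\|^2}{g_{j+1}'H_{j+1}g_{j+1}}\right)\le\mu_1 .$$

This is the first of the two inequalities in Condition 1 of [7]. We have bracketed it as it is used there, in the passage from (3.14) to (3.15): the factor $1-\gamma_j$ multiplies the whole difference.

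**Theorem 1**

Under Assumption 1 and Condition 1, the algorithm either stops at $z$ or generates a sequence with $\|x_j-z\|\le C\theta^j$ for some $C>0$ and $0<\theta<1$.

*Proof:*

Take $A=\mu I$, so that $1+\varepsilon_j\le\eta/\mu$. The right hand side of (3.1) is at most $kK$, where $K=\psi_1+2(\eta/\mu)^2+\mu_1/\mu$. By the inequality of the arithmetic and geometric means, $c_1+\dots+c_k\ge ke^{-K}$. Part ii) of Lemma 1 and $1-x\le e^{-x}$ now give

$$f_{k+1}\le f_1\exp\Big(-\frac{\mu^2}{\eta^2}\sum_{j=1}^kc_j\Big)\le f_1\exp\Big(-\frac{\mu^2}{\eta^2}\,e^{-K}k\Big).$$

The assertion follows from (2.1). $\square$

## 4. Superlinear convergence

We now apply the same two estimates, Lemma 1 ii) and Lemma 3, with $A=G(z)$. Two further hypotheses make the right hand side of (3.1) bounded.

**Assumption 2**

For some constant $L$ and all $x$, $\ \|G(x)-G(z)\|\le L\|x-z\|$.

This holds in particular if $G$ is Lipschitz continuous, as is assumed in [7].

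**Condition 2**

There is a constant $\mu_2>0$ such that, in every cycle,

$$|1-\gamma_j|\left|\frac{\|g_{j+1}\|^2}{r_j'H_{j+1}r_j}-\frac{\|g_{j+1}\|^2}{g_{j+1}'H_{j+1}g_{j+1}}\right|\le\mu_2\|g_j\|,$$

$$|1-\gamma_j|\,\frac{\|y_j\|\,(\|y_j\|+\|g_{j+1}\|)}{r_j'H_{j+1}r_j}\le\mu_2\|g_j\| .$$

These are the first and third of the four inequalities in Condition 2 of [7].

**Lemma 4**

Condition 2 implies that $|\operatorname{tr}(A^{-1}R_j)|\le3\mu_2\|g_j\|/\mu$ for every symmetric $A\ge\mu I$. In particular, it implies Condition 1.

*Proof:*

Write $g=g_{j+1}$, $H=H_{j+1}$, $y=y_j$ and $r=g-y$. Then

$$\operatorname{tr}(A^{-1}R_j)=(1-\gamma_j)\Big(\frac1{r'Hr}-\frac1{g'Hg}\Big)g'A^{-1}g+(1-\gamma_j)\frac{y'A^{-1}y-2y'A^{-1}g}{r'Hr}.$$

Since $\|A^{-1}\|\le1/\mu$, the two terms are bounded in absolute value by $\mu_2\|g_j\|/\mu$ and $2\mu_2\|g_j\|/\mu$, respectively. The choice $A=\mu I$ gives $\operatorname{tr}R_j\le3\mu_2\|g_j\|$. This is bounded because every $x_j$ lies in the compact set $\Omega_0$. $\square$

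**Theorem 2**

Under Assumptions 1 and 2 and Condition 2, the algorithm either stops at $z$ or generates a sequence converging to $z$ with

$$\sum_{j=0}^\infty\frac{\|x_{j+1}-z\|^2}{\|x_j-z\|^2}<\infty .$$

In the latter case $\|x_{j+1}-z\|/\|x_j-z\|\to0$, so the convergence is superlinear.

*Proof:*

By Lemma 4 and Theorem 1, $\sum\|x_j-z\|<\infty$. Take $A=G(z)$. By (2.1), every $x\in\Omega_j$ satisfies $\|x-z\|\le(\eta/\mu)^{1/2}\|x_j-z\|$. Hence Assumption 2, Lemma 4 and (2.1) give

$$\varepsilon_j=O(\|x_j-z\|),\qquad |\operatorname{tr}(A^{-1}R_j)|=O(\|x_j-z\|).$$

Thus $\sum\varepsilon_j<\infty$, and the right hand side of (3.1) is bounded in $k$. Since $0\le1-c_j\le\ln(1/c_j)$, it follows that $\sum(1-c_j)<\infty$. Finally, by (2.1) and part ii) of Lemma 1,

$$\frac\mu\eta\,\frac{\|x_{j+1}-z\|^2}{\|x_j-z\|^2}\le\frac{f_{j+1}}{f_j}\le1-\frac{c_j}{(1+\varepsilon_j)^2}\le(1-c_j)+2\varepsilon_j ,$$

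and the right hand side is summable. $\square$

**Remark**

The hypotheses of Theorems 1 and 2 of [7] imply those of Theorems 1 and 2 above, so both results of [7] follow in full. Conditions 1 and 2 hold trivially in any cycle with $t=1$, where $y_j=0$, or with $\beta_2=0$, where $\gamma_j=1$. Under Assumptions 1 and 2, Theorem 2 therefore covers, with no further condition, all admissible Broyden methods and the scaled BFGS method with arbitrary weights $t\in[0,1]$.
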